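# On Projection Operators and the Exponential Orbital Stabilization of Non-Periodic Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a bounded, not necessarily periodic, motion of a control-affine system can be exponentially stabilized in the orbital sense. The target is any compact set that is invariant, in both time directions, under a Lipschitz state-dependent nominal input. It may contain equilibria, corners or fractal pieces. Stabilization is local, and the corrective input must obey the same exponential bound as the distance to the set. We show that this is possible, even in open loop, exactly when no nonzero, forward-bounded solution of the adjoint first approximation starts in a limiting normal cone of the set and stays orthogonal to the input directions. The same test gives the supremum of the achievable rates. Whenever it is passed, an explicit, possibly discontinuous, static feedback in the excessive transverse coordinates $x-p(x)$ stabilizes the set, with one finite-horizon Gramian supplying both the gain and the projection operator $p$. For $\mathcal C^r$ data, we also characterize when a $\mathcal C^r$ feedback exists. The additional condition involves only the set and the nominal dynamics, and above an explicit rate it holds only for finite disjoint unions of closed manifolds.

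## 1. Introduction

The subject of this paper is orbitally stabilizing feedback for bounded motions of the system

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$

The state is to approach the closure of the set traced out by the motion, with no requirement on timing. For the two simplest kinds of motion, the following is known.

**Theorem 1** ([21], [16]). *An equilibrium or a closed orbit of a smooth undriven system (1) can be exponentially stabilized by a smooth static feedback vanishing on it if and only if its Jacobian linearization, respectively its transverse linearization, is stabilizable.*

A transverse linearization is usually built from a minimal set of coordinates transverse to the orbit. Sætre and Shiriaev [18] showed that, for a closed orbit, one can use the *excessive* coordinates $z_\perp=x-p(x)$ instead, where $p$ projects onto the orbit. They found that the resulting linear system, taken without its transversality constraint, is never stabilizable, and they proposed a comparison system to get around this. They left the extension to non-periodic motions open.

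The difficulty in that extension is geometric. The closure of a homoclinic motion typically has a corner, and that of a chaotic motion can have Cantor cross-sections. Such sets have no minimal transverse coordinates and no transverse linearization, so Theorem 1 cannot even be stated for them. The excessive coordinates, however, still make sense.

Our main contribution is to show that these coordinates always suffice. For any compact invariant set with a Lipschitz nominal input, we give a necessary and sufficient first-order test for local exponential stabilizability with corrective inputs of the order of the distance. We also give an explicit feedback in the excessive coordinates that succeeds whenever any such controller does (Theorem 2 in Sec. 3). The feedback requires no moving frame, comparison system or Riccati equation. In the absence of inputs, the result is an Andronov–Vitt theorem for arbitrary compact invariant sets (Corollary 2).

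This feedback can be discontinuous. Our second contribution is an exact criterion for when a smooth one exists (Theorem 3 in Sec. 4). It implies that only manifolds can be stabilized both smoothly and fast (Corollary 3). Sec. 5 contains examples, and the proofs are in the Appendix.

## 2. Preliminaries and key idea

Let $f$ and $g=[g_1,\dots,g_m]$ be of class $\mathcal C^1$. Let the *nominal input* $\upsilon:\mathbb R^n\to\mathbb R^m$ be Lipschitz with constant $\ell$, and put $F:=f+g\upsilon$. Throughout, $K\subset\mathbb R^n$ is a nonempty compact set which is invariant under the flow $\phi_t$ of $F$ for all $t\in\mathbb R$. Nothing else is assumed about $K$. In particular, it may be the closure of any solution of $\dot x=F(x)$ that is bounded on $\mathbb R$. We write $d(x)$ for the distance from $x$ to $K$.

**Definition 1.** Let $\lambda\ge0$. The set $K$ is *$\lambda$-stabilizable* if there are $\mu>\lambda$ and $C>0$ such that every $x(0)$ in some neighbourhood of $K$ admits a measurable input with

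$$d(x(t))+\|u(t)-\upsilon(x(t))\|\le Ce^{-\mu t}d(x(0))\quad\text{for almost all }t\ge0. \tag{2}$$

A feedback $u=\upsilon(x)+k(x)$, with $k$ possibly multivalued, *$\lambda$-stabilizes* $K$ if the closed loop has an absolutely continuous (Carathéodory) solution on $[0,\infty)$ from each point of a neighbourhood of $K$, and all such solutions satisfy (2) with common constants. ∎

Thus $\lambda=0$ corresponds to exponential stabilization. The first notion is an open-loop one, so it covers dynamic, time-varying and switching controllers. For a locally Lipschitz $k$ vanishing on $K$, the bound on the input in (2) follows from the bound on the distance.

For $q\in K$, define

$$A(q):=Df(q)+\sum_{i=1}^m\upsilon_i(q)Dg_i(q),\qquad B(q):=g(q).$$

Let $(x,u)$ solve (1), and let $q(t)$ be a nominal motion in $K$. Then $z:=x-q$ and $v:=u-\upsilon(q)$ satisfy, uniformly over $K$,

$$\dot z=A(q)z+B(q)v+o(\|z\|)+O(\|z\|\|v\|). \tag{3}$$

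The *adjoint system* is

$$\dot q=F(q),\qquad \dot\psi=-A^{\mathsf T}(q)\psi,\qquad q\in K. \tag{4}$$

We call a solution of (4) *silent* on an interval if $B^{\mathsf T}(q)\psi\equiv0$ there. By (3), the input then has no first-order effect on $\psi^{\mathsf T}z$.

In place of transverse coordinates we use the following standard objects [17].

**Definition 2.** A vector $\psi$ is a *$\gamma$-normal* at $q\in K$, where $\gamma\ge0$, if

$$\psi^{\mathsf T}(q'-q)\le\gamma\|q'-q\|+o(\|q'-q\|)\quad\text{as }q'\to q\text{ in }K.$$

A $0$-normal is called a *regular normal*. Let $\mathcal N\subset K\times\mathbb R^n$ be the closure of the set of pairs $(q,\psi)$ with $\psi$ a regular normal at $q$. Its fibre $\mathcal N_q$ is the *limiting normal cone*, and we call its elements *normals*. ∎

The cones $\mathcal N_q$ need not be convex, but the set of all unit normals is compact. Since $\phi_t(q)\in K$ for both signs of $t$, we have

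$$\psi^{\mathsf T}F(q)=0\quad\text{for all }(q,\psi)\in\mathcal N. \tag{5}$$

The key idea is to design the projection operator together with the gain. Suppose the state is projected onto $K$ in a metric $P$. The resulting error $z_\perp$ is not an arbitrary vector, because $Pz_\perp$ is almost a normal. A Lyapunov inequality is therefore needed only on $\mathcal N$, and on $\mathcal N$ it turns out to be necessary as well. Two lemmas make this work.

**Lemma 1.** *Let $q_j\to q$ in $K$ and $\psi_j\to\psi$. Then $\psi\in\mathcal N_q$ in each of the following cases.*

*(a) $\psi_j=Pz_j/\|z_j\|$, where $P$ is a fixed positive definite matrix, $0\ne z_j\to0$, and*
$$\min_{q'\in K}\|q_j+z_j-q'\|_P\ge(1-o(1))\|z_j\|_P.$$

*(b) $\psi_j$ is a $\gamma_j$-normal at $q_j$, and $\gamma_j\to0$.*

Part (b) is well known [17]. Both parts are proved in A.1.

**Lemma 2.** *A solution of (4) that starts in $\mathcal N$ and is silent on $[0,T]$ remains in $\mathcal N$ on $[0,T]$.*

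The proof is in A.2. It does not require $\upsilon$ to be differentiable.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\|z\|_P^2:=z^{\mathsf T}Pz$, and $\alpha:=\max_K\|A\|$. The solution of (4) from $(q,\psi)$ is written $(\phi_tq,\Psi(t,q)\psi)$. For a matrix function $W$ on $K$, we put $\dot W(q):=\frac{d}{dt}W(\phi_tq)|_{t=0}$.

## 3. Equivalence between stabilizability and a test on the normals

### 3.1 The test and the feedback

The test is the following condition.

**(H$_\lambda$)** No solution of (4) with $0\ne\psi(0)\in\mathcal N_{q(0)}$ is silent on $[0,\infty)$ and has $e^{-\lambda t}\psi(t)$ bounded there.

If $K$ is a point, (H$_0$) is equivalent to the Hautus test [9]. If $K$ is a closed orbit, it says that the transverse linearization has no uncontrollable multiplier of modulus at least one.

For $T,\varepsilon>0$, consider the positive definite matrix

$$W(q):=\int_0^Te^{-2\lambda t}\,\Psi^{\mathsf T}(t,q)\Big[\varepsilon I_n+\Big(1-\frac tT\Big)B(\phi_tq)B^{\mathsf T}(\phi_tq)\Big]\Psi(t,q)\,dt. \tag{6}$$

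It defines a projection operator and excessive transverse coordinates,

$$p(x)\in\Pi(x):=\operatorname*{arg\,min}_{q\in K}\,(x-q)^{\mathsf T}W^{-1}(q)(x-q),\qquad z_\perp:=x-p(x), \tag{7}$$

as well as the feedback

$$u=\upsilon(x)-\kappa\,g^{\mathsf T}(x)\,W^{-1}(p(x))\,z_\perp. \tag{8}$$

Where there are several minimizers, a solution may use any of them at any time. We can now state the main result.

**Theorem 2.** *Under the assumptions of Sec. 2, the following are equivalent for each $\lambda\ge0$.*

*(a) $K$ is $\lambda$-stabilizable.*

*(b) Condition (H$_\lambda$) holds.*

*(c) There is a continuous, positive definite matrix function $W$ on $K$, with $\dot W$ continuous, such that*

$$\psi^{\mathsf T}\big[\dot W-AW-WA^{\mathsf T}+BB^{\mathsf T}-2\lambda W\big](q)\,\psi>0\quad\text{for all }q\in K,\ 0\ne\psi\in\mathcal N_q. \tag{9}$$

*(d) The feedback (6)–(8) $\lambda$-stabilizes $K$ whenever $T$ is large enough, then $\varepsilon$ is small enough, and then $\kappa$ is large enough.*

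*Any $W$ as in (c) may be used in (7)–(8), again with $\kappa$ large enough. If $\upsilon$ is constant, any $\kappa\ge1/2$ will do. The estimate (2) also holds when the correction $u-\upsilon(x)$ is sampled and held, provided all sampling intervals are shorter than some fixed $h>0$.*

The proof is given in A.3.

Earlier results for non-periodic motions are of a different kind. Leonov [12] gives first-approximation conditions for Zhukovski stability in systems without inputs. Hauser and Hindman [8] turn tracking controllers for feedback linearizable systems into orbital ones by projecting in the metric of a Lyapunov function, and (7) follows their idea. Sætre and Shiriaev [19] give sufficient conditions for smooth arcs joining linearly stabilizable equilibria. The results in [1, 5, 15] concern trajectories or smooth submanifolds, and (9) resembles the dual contraction inequality of [15]. Linear systems over compact flows are treated in [10], and variational analysis is applied to equilibria in [7]. For general compact sets, asymptotic controllability is known to imply stabilizability by discontinuous feedback [6, 14], and topological obstructions to continuous feedback are known [11]. Those results give neither a first-order criterion nor an explicit feedback.

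The matrix (6) is a time-varying form of the Gramian of Ma, Wang and Yu [13], which rests on the weak observability inequalities of [20]. In those works the whole linear system must be stabilizable. Here it need not be, since (9) is required only on $\mathcal N$. In particular, by (5), the phase mode of a closed orbit is never tested. That mode is the one responsible for the limitation found in [18, Proposition 2].

### 3.2 Consequences

**Corollary 1.**

*(i) Let $\lambda_*$ be the infimum of $\limsup_{t\to\infty}t^{-1}\ln\|\psi(t)\|$ over all nonzero solutions of (4) that start in $\mathcal N$ and are silent on $[0,\infty)$, with $\inf\emptyset=\infty$. Then $K$ is $\lambda$-stabilizable if and only if $\lambda<\lambda_*$.*

*(ii) It suffices to check (H$_\lambda$) at points $q(0)$ in the $\omega$-limit sets of motions in $K$.*

*(iii) Suppose that $f,g,\upsilon$ are $\mathcal C^\infty$, and that $F$ and the brackets $\operatorname{ad}_F^jg_i$, $j\ge0$, span $\mathbb R^n$ at each point of $K$. Then $\lambda_*=\infty$, whatever the geometry of $K$.*

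Taking $g\equiv0$ gives a stability theorem.

**Corollary 2.** *Let $K$ be a compact invariant set of a $\mathcal C^1$ system $\dot x=F(x)$, and let $\lambda\ge0$. An estimate $d(x(t))\le Ce^{-\mu t}d(x(0))$ with $\mu>\lambda$ holds near $K$ if and only if $e^{-\lambda t}\psi(t)$ is unbounded on $[0,\infty)$ for every nonzero solution of $\dot\psi=-DF^{\mathsf T}(q(t))\psi$ starting in $\mathcal N$. In that case, these solutions satisfy $\|\psi(t)\|\ge C^{-1}e^{\mu t}\|\psi(0)\|$ for $t\ge0$.*

For a closed orbit and $\lambda=0$, this is the Andronov–Vitt theorem in its exponential form. Both corollaries are proved in A.4.

## 4. Limitations of smooth feedback

Fix $1\le r\le\infty$, and let $f,g\in\mathcal C^r$. A $\mathcal C^r$ feedback can agree with $\upsilon$ on $K$ only if $\upsilon|_K$ has a $\mathcal C^r$ extension, and such an extension can be absorbed into $f$. We therefore assume $\upsilon\equiv0$ in this section.

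By a *$\mathcal C^r$ transverse coordinate* we mean a scalar $\mathcal C^r$ function $y$, defined near $K$, which vanishes on $K$. The gradients $\nabla y(q)$ of all such functions form a linear subspace $G_q\subset\mathcal N_q$, whose dimension can jump with $q$.

Each component of a $\mathcal C^r$ feedback vanishing on $K$ is such a coordinate. To first order, the feedback therefore cannot detect a displacement orthogonal to $G_q$. This suggests that the part of a normal lying outside $G_q$ must be stable without help.

**(S$_\lambda$)** Every solution of (4) with $\psi(0)\in\mathcal N_{q(0)}$ satisfies
$$\lim_{t\to\infty}e^{\lambda t}\operatorname{dist}\big(\psi(-t),G_{q(-t)}\big)=0.$$

**Theorem 3.** *Let $f,g\in\mathcal C^r$, $\upsilon\equiv0$ and $\lambda\ge0$. There is a $\mathcal C^r$ feedback that vanishes on $K$ and $\lambda$-stabilizes it if and only if both (H$_\lambda$) and (S$_\lambda$) hold.*

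The proof, given in A.5, obtains the gain from a linear-quadratic problem that penalizes a finite, generally excessive, set of transverse coordinates.

**Remark 1.** Condition (S$_\lambda$) does not involve $g$, while (H$_\lambda$) always holds for $g=I_n$. Hence a $\lambda$-stabilizable set admits a $\lambda$-stabilizing $\mathcal C^r$ feedback exactly when it would admit one under full actuation. ∎

**Corollary 3.** *In the setting of Theorem 3, let $\lambda\ge\alpha=\max_K\|Df\|$. There is a $\mathcal C^r$ feedback that vanishes on $K$ and $\lambda$-stabilizes it if and only if (H$_\lambda$) holds and $K$ is a finite disjoint union of compact $\mathcal C^r$ submanifolds without boundary.*

The proof is in A.6. At high rates, smoothness of the target is thus forced by smoothness of the feedback. Theorem 2 shows that the restriction disappears once a nonsmooth projection operator is allowed.

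## 5. Illustrative examples

For $\beta>0$, consider

$$\dot x_1=\beta x_1(1-x_2^2)+u,\qquad\dot x_2=x_2(1-x_2^2),$$

with $\upsilon\equiv0$ and $K_\beta:=\{(|\sigma|^\beta,\sigma):|\sigma|\le1\}$. This set consists of three equilibria and two motions from the origin to $(1,\pm1)$. The origin is not a stabilizable equilibrium.

The silent solutions of (4) have $\psi_1\equiv0$ and $\dot\psi_2=-(1-3x_2^2)\psi_2$. Their exponent is $-1$ at the origin and $2$ along every other motion in $K_\beta$. Hence $\lambda_*=-1$ if $\mathcal N_0$ contains $(0,1)$ or $(0,-1)$, and $\lambda_*=2$ otherwise. There are three cases.

* **$\beta<1$.** The set has a cusp at which $(0,\pm1)$ are normals. No controller achieves (2).

* **$\beta=1$.** The set has a corner with $\mathcal N_0=\{\psi_1\le-|\psi_2|\}\cup\{\psi_1=|\psi_2|\}$, so (8) achieves every rate below $2$. The convex hull of $\mathcal N_0$ is $\mathbb R^2$, so a convexified test would give the wrong answer. Moreover, $G_0=\{0\}$ and $\psi(-t)=e^t\psi(0)$ at the origin. Thus (S$_0$) fails, and no $\mathcal C^1$ feedback achieves (2).

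* **$\beta>1$.** With $r=1$, we have $\mathcal N_0=G_0=\mathbb R\times\{0\}$, and $\mathcal N_q=G_q$ except at the two end points. There, the tangent to $K_\beta$ is an eigenvector of $A$ with eigenvalue $-2$, so the distance in (S$_\lambda$) decays like $e^{-2t}$. Every rate below $2$ is achieved by a $\mathcal C^1$ feedback.

Next, take the system of Banaszuk and Hauser [2], which serves as the example in [18]. Away from an axis, it is diffeomorphic to $\dot\vartheta=1$, $\dot\sigma_1=\sigma_2$, $\dot\sigma_2=u$, with $\vartheta$ an angle. The phase is uncontrollable, so no motion can be asymptotically tracked. Yet $F$, $g$ and $[F,g]$ are independent for every smooth $\upsilon$. By Corollary 1(iii), every compact invariant set off the axis can be orbitally stabilized at any rate. This includes the compact invariant sets of all periodically forced oscillators $\ddot\sigma_1=\upsilon(\vartheta,\sigma_1,\dot\sigma_1)$ with smooth $\upsilon$, chaotic or not.

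## 6. Concluding remarks

For compact invariant sets with a Lipschitz nominal input, local exponential stabilizability in the sense of (2) is decided by the adjoint system on the limiting normal cones. Feedback in excessive transverse coordinates achieves every rate below the optimal one, provided the projection operator is chosen together with the gain. For smooth data, one further condition decides whether the feedback can be smooth.

The results do not cover hybrid systems, sets that are only forward invariant, or corrective inputs of larger order than the distance. No claim is made about Filippov solutions of (8). It also remains to characterize stabilizability by continuous or Lipschitz feedback, where topological obstructions such as those in [11] must enter.

## Appendix A

### A.1 Proof of Lemma 1

(a) Let $q_j+w_j$ be a point of $K$ nearest to $q_j+z_j/2$ in the norm $\|\cdot\|_P$. Then $P(z_j-2w_j)$ is a regular normal at $q_j+w_j$. Comparison with the point $q_j$ gives $\|w_j\|_P^2\le w_j^{\mathsf T}Pz_j$. Hence

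$$(1-o(1))\|z_j\|_P^2\le\|z_j-w_j\|_P^2\le\|z_j\|_P^2-\|w_j\|_P^2,$$

so $w_j=o(\|z_j\|)$. The regular normals $P(z_j-2w_j)/\|z_j\|$ therefore tend to $\psi$, and their base points tend to $q$.

(b) The case $\psi=0$ is trivial, so we may assume $\|\psi_j\|=1$ and $\gamma_j>0$. Choose $s_j\in(0,1/j)$ such that $\psi_j^{\mathsf T}(q'-q_j)\le2\gamma_j\|q'-q_j\|$ for all $q'\in K$ within distance $2s_j$ of $q_j$. For these $q'$,

$$\|q_j+s_j\psi_j-q'\|^2\ge s_j^2-4\gamma_js_j\|q'-q_j\|+\|q'-q_j\|^2\ge(1-4\gamma_j^2)s_j^2 .$$

For the other $q'\in K$, the left-hand side is at least $s_j^2$. Now apply (a) with $P=I_n$ and $z_j=s_j\psi_j$. ∎

### A.2 Proof of Lemma 2

Choose solutions $(q_j,\psi_j)$ of (4) that start at regular normals and converge to the given solution uniformly on $[0,T]$. Then $b_j:=\max_{[0,T]}\|B^{\mathsf T}(q_j)\psi_j\|\to0$.

Fix $j$ and $t\in[0,T]$. For $q'\in K$ near $q_j(t)$, let $x(\cdot)$ be the nominal motion with $x(t)=q'$. It lies in $K$, by backward invariance. Put $z:=x-q_j$ and $v:=\upsilon(x)-\upsilon(q_j)$. Grönwall's lemma gives $\|z\|+\|v\|\le C_T\|z(t)\|$ on $[0,t]$, with $C_T$ independent of $j$ and $q'$. By (3) and (4),

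$$\psi_j^{\mathsf T}(t)z(t)\le\psi_j^{\mathsf T}(0)z(0)+TC_Tb_j\|z(t)\|+o(\|z(t)\|).$$

The first term on the right is at most $o(\|z(t)\|)$, because $\psi_j(0)$ is a regular normal. Thus $\psi_j(t)$ is a $TC_Tb_j$-normal at $q_j(t)$, and Lemma 1(b) applies. ∎

### A.3 Proof of Theorem 2

The implication (d)⇒(a) is immediate. We show that (a) implies (b), that (b) implies (9) for the matrix (6), and that any $W$ as in (c) yields a stabilizing feedback.

**Step 1: (a) implies (b).** Let $(q,\psi)$ start in $\mathcal N$, be silent on $[0,\infty)$, and have $\|\psi(0)\|=1$. Fix $T>0$. By Lemma 2, $\psi(T)$ is a normal. Hence there are solutions $(q_j,\psi_j)$ of (4), converging to $(q,\psi)$ uniformly on $[0,T]$, for which $\psi_j(T)$ is a regular normal at $q_j(T)$. Define $b_j\to0$ as in A.2.

For small $s>0$, start (1) at $x(0)=q_j(0)+s\psi(0)$, so that $d(x(0))\le s$, and apply an input satisfying (2). Put $z:=x-q_j$ and $v:=u-\upsilon(q_j)$. Since $\dot x=F(x)+g(x)(u-\upsilon(x))$, Grönwall's lemma gives $\|z\|+\|v\|\le C_Ts$ on $[0,T]$, with $C_T$ independent of $j$ and $s$. By (3) and (4),

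$$\psi_j^{\mathsf T}(T)z(T)\ge s\,\psi_j^{\mathsf T}(0)\psi(0)-TC_Tb_js-o(s).$$

Let $q'\in K$ be nearest to $x(T)$. Then $\|x(T)-q'\|\le Ce^{-\mu T}s$ and $\|q'-q_j(T)\|=O(s)$. Since $\psi_j(T)$ is a regular normal,

$$\psi_j^{\mathsf T}(T)z(T)\le Ce^{-\mu T}s\|\psi_j(T)\|+o(s).$$

Divide by $s$, let $s\to0$, and then let $j\to\infty$. This gives

$$\|\psi(T)\|\ge C^{-1}e^{\mu T}\|\psi(0)\|\quad\text{for all }T>0, \tag{10}$$

which implies (H$_\lambda$).

**Step 2: (b) implies an observability inequality on $\mathcal N$.** We claim that for all large $T$, and then all small $\varepsilon$, every solution of (4) starting in $\mathcal N$ satisfies

$$\varepsilon e^{-2\lambda T}\|\psi(T)\|^2+\frac1T\int_0^Te^{-2\lambda t}\|B^{\mathsf T}\psi\|^2dt\ge2\varepsilon\|\psi(0)\|^2. \tag{11}$$

We use a compactness argument familiar from the theory of exponential dichotomies. Put $\nu(t):=e^{-\lambda t}\|\psi(t)\|$. There is a $\tau>0$ such that every nonzero solution that starts in $\mathcal N$ and is silent on $[0,\tau]$ has $\nu(t)>2\nu(0)$ for some $t\in[0,\tau]$. Otherwise, a limit of normalized counterexamples with $\tau\to\infty$ would violate (H$_\lambda$).

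Suppose such a solution is silent on $[0,T]$. By Lemma 2, we can repeat this doubling from each time so obtained, until that time exceeds $T-\tau$. This happens after finitely many doublings, since $\nu$ is bounded on $[0,T]$, and it takes at least $T/\tau-1$ of them. Hence

$$\nu(T)\ge e^{-(\alpha+\lambda)\tau}2^{T/\tau-1}\nu(0)\ge2\nu(0)$$

for all large $T$.

Fix such a $T$. The unit normals whose solutions have $\nu(T)^2\le2$ form a compact set, and none of these solutions is silent on $[0,T]$. On this set the integral in (11) has a positive lower bound, so (11) holds for small $\varepsilon$. For the other unit normals, the first term in (11) suffices.

**Step 3: the matrix (6) satisfies (c).** Along any solution of (4),

$$\psi^{\mathsf T}(t)W(q(t))\psi(t)=\int_t^{t+T}e^{-2\lambda(\sigma-t)}\Big[\varepsilon\|\psi(\sigma)\|^2+\Big(1-\frac{\sigma-t}T\Big)\|B^{\mathsf T}\psi(\sigma)\|^2\Big]d\sigma .$$

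It follows that $\dot W$ exists and is continuous on $K$. Let $M$ denote the matrix in brackets in (9). Differentiating at $t=0$ gives

$$\psi^{\mathsf T}(0)M\psi(0)=\varepsilon e^{-2\lambda T}\|\psi(T)\|^2-\varepsilon\|\psi(0)\|^2+\frac1T\int_0^Te^{-2\lambda t}\|B^{\mathsf T}\psi\|^2dt.$$

By (11), this is at least $\varepsilon\|\psi(0)\|^2$ on $\mathcal N$.

**Step 4: the inequality extends to projection errors.** From now on, $W$ is any matrix function as in (c), and $P:=W^{-1}$. Put

$$V(x):=\min_{q\in K}\|x-q\|_{P(q)}^2,\qquad Z(x):=\{P(p)(x-p):p\in\Pi(x)\}.$$

The function $V$ is locally Lipschitz. For $p\in\Pi(x)$, the quantities $V(x)$, $d(x)^2$ and $\|x-p\|^2$ are bounded by constant multiples of one another. We claim that there are $c,\delta>0$ such that

$$\zeta^{\mathsf T}M(p)\zeta\ge2c\|x-p\|^2\quad\text{if }d(x)<\delta,\ p\in\Pi(x),\ \zeta=P(p)(x-p). \tag{12}$$

If not, there are $x_j$ and $p_j\in\Pi(x_j)$ with $p_j\to q$, $0\ne z_j:=x_j-p_j\to0$ and $z_j/\|z_j\|\to e$, such that $\psi:=P(q)e$ satisfies $\psi^{\mathsf T}M(q)\psi\le0$. Let $q_j'\in K$ be nearest to $x_j$ in the norm $\|\cdot\|_{P(q)}$. Then $q_j'\to q$, and continuity of $P$ gives

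$$\|x_j-q_j'\|^2_{P(q)}\ge(1-o(1))V(x_j)\ge(1-o(1))\|z_j\|^2_{P(q)}.$$

By Lemma 1(a), $\psi$ is a nonzero normal at $q$. This contradicts (9).

**Step 5: decrease of $V$.** Fix $\kappa$ with $2\kappa-1\ge\ell^2/c$. Take $x_0$ with $d(x_0)<\delta$ and $p\in\Pi(x_0)$, and put $z_0:=x_0-p$ and $\zeta:=P(p)z_0$. Hold the correction $k=-\kappa g^{\mathsf T}(x_0)\zeta$ on $[0,h]$, and define

$$q(t):=\phi_tp,\qquad z:=x-q,\qquad U:=z^{\mathsf T}P(q)z .$$

Then $V(x(t))\le U(t)$, with equality at $t=0$. Grönwall's lemma gives $\|z(t)-z_0\|=O(h\|z_0\|)$. In (3), we have $v=k+\upsilon(x)-\upsilon(q)$, so $\|v-k\|\le\ell\|z\|$.

Now use $\dot P=-P\dot WP$ and the uniform continuity of all the matrices involved. On $[0,h]$,

$$\dot U\le-2\lambda V(x_0)-\zeta^{\mathsf T}M\zeta-(2\kappa-1)\|B^{\mathsf T}\zeta\|^2+2\ell\|B^{\mathsf T}\zeta\|\|z_0\|+\omega\|z_0\|^2 .$$

Here $M$ and $B$ are evaluated at $p$, and $\omega\to0$ as $\delta,h\to0$, uniformly in $x_0$ and $p$. By (12) and the inequality $2\ell\|B^{\mathsf T}\zeta\|\|z_0\|\le c\|z_0\|^2+(\ell^2/c)\|B^{\mathsf T}\zeta\|^2$, we obtain

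$$\dot U\le-2\lambda V(x_0)-(c-\omega)\|z_0\|^2\le-2\mu U$$

for some fixed $\mu>\lambda$, once $\delta$ and $h$ are small.

Induction over the sampling intervals gives $V(x(t))\le e^{-2\mu t}V(x(0))$ for all sampled solutions starting in a small sublevel set of $V$. Since $\|k\|=O(\sqrt V)$ at the sampling times, (2) follows.

For a Carathéodory solution, make the same computation at a single instant at which the closed-loop equation holds and $V(x(\cdot))$ is differentiable. This gives $\frac d{dt}V\le-2\mu V$ almost everywhere, and hence (2).

**Step 6: existence of Carathéodory solutions.** We adapt the energy argument of [4]. The map $Z$ is locally bounded and has a closed graph. From the definition of $V$,

$$V(x')\le V(x)+2\zeta^{\mathsf T}(x'-x)+\max_K\|P\|\,\|x'-x\|^2\quad\text{for }\zeta\in\operatorname{conv}Z(x). \tag{13}$$

Take sampled solutions $x_j$ on $[0,1]$ from $x_0$, with step $1/j$ and held values $\zeta_j(t)$ and $k_j(t)$. Along a subsequence, $x_j\to x$ uniformly, while $\zeta_j\to\zeta$ and $k_j\to k=-\kappa g^{\mathsf T}(x)\zeta$ weakly in $L^2$. Then $\dot x=F(x)+g(x)k$, and Mazur's lemma gives $\zeta(t)\in\operatorname{conv}Z(x(t))$ almost everywhere.

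Applying (13) with time increments of both signs shows that $\frac d{dt}V(x)=2\zeta^{\mathsf T}\dot x$ almost everywhere. Thus

$$V(x(1))-V(x_0)=2\int_0^1\zeta^{\mathsf T}F(x)\,dt-\frac2\kappa\int_0^1\|k\|^2dt .$$

Summing (13) over the sampling intervals gives

$$V(x_j(1))-V(x_0)\le2\int_0^1\zeta_j^{\mathsf T}F(x_j)\,dt-\frac2\kappa\int_0^1\|k_j\|^2dt+o(1).$$

Hence $\limsup\|k_j\|_{L^2}\le\|k\|_{L^2}$. So $k_j\to k$ strongly, and almost everywhere along a subsequence. Since $Z$ is locally bounded with closed graph, $k(t)\in-\kappa g^{\mathsf T}(x(t))Z(x(t))$ almost everywhere. Thus $x$ solves the closed loop on $[0,1]$. It stays in the sublevel set of $V$, so the construction can be repeated indefinitely. ∎

### A.4 Proofs of Corollaries 1 and 2

(i) If $K$ is $\lambda$-stabilizable, then $\lambda_*\ge\mu>\lambda$ by (10). Conversely, $\lambda<\lambda_*$ implies (H$_\lambda$).

(ii) Let $(q,\psi)$ violate (H$_\lambda$), and define $\nu$ as in Step 2 above. Choose $t_j\ge j$ with $\nu(t_j)\ge\frac12\sup_{t\ge j}\nu(t)$. By Lemma 2, the pairs $(q(t_j),\psi(t_j)/\|\psi(t_j)\|)$ lie in $\mathcal N$. Any limit point of them lies over the $\omega$-limit set of $q(\cdot)$ and generates a silent solution with $\nu\le2$.

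(iii) Since $DF=A+BD\upsilon$ on $K$, a silent solution also solves $\dot\psi=-DF^{\mathsf T}\psi$. Repeated differentiation of $\psi^{\mathsf T}g_i=0$ gives $\psi^{\mathsf T}\operatorname{ad}^j_Fg_i=0$ for all $i,j$. If $\psi(0)$ is a normal, then (5) and the rank condition force $\psi(0)=0$.

Corollary 2 follows from Theorem 2 and (10), applied with $f=F$ and $g\equiv0$. ∎

### A.5 Proof of Theorem 3

We use three facts.

* **(F1)** Both $\mathcal N$ and the family $G_q$ are invariant under (4), in both time directions. This holds because $\phi_t$ is a $\mathcal C^r$ diffeomorphism between neighbourhoods of $K$ that preserves $K$, and $\Psi(t,q)=D\phi_t(q)^{-\mathsf T}$.
* **(F2)** $\mathcal N_q+G_q\subset\mathcal N_q$. Indeed, adding $\nabla y$ to a regular normal gives a regular normal, and $\nabla y$ is continuous.
* **(F3)** Let $\dot\psi=-A^{\mathsf T}\psi+b(t)$, with $b$ continuous and $b(t)\in G_{q(t)}$. Then $\psi(t)$ differs by an element of $G_{q(t)}$ from any solution of (4) that agrees with it at some instant. This follows from (F1) and variation of constants. In particular, such equations preserve $\mathcal N$ and $G$.

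**Necessity.** Condition (H$_\lambda$) follows from Theorem 2. Let $k$ be the feedback, and put $L:=Dk$ on $K$. The columns of $L^{\mathsf T}(q)$ lie in $G_q$, and the closed-loop Jacobian on $K$ is $A+BL$.

Given a solution of (4) starting in $\mathcal N$, let $\tilde\psi$ solve $\dot{\tilde\psi}=-(A+BL)^{\mathsf T}\tilde\psi$ with $\tilde\psi(0)=\psi(0)$. By (F3) and Corollary 2,

$$\operatorname{dist}(\psi(-t),G_{q(-t)})\le\|\tilde\psi(-t)\|\le Ce^{-\mu t}\|\psi(0)\|.$$

This proves (S$_\lambda$).

**Sufficiency.** In all linear systems below, we replace $A$ by $A+\lambda I_n$. This multiplies adjoint solutions by $e^{-\lambda t}$, preserves (F1)–(F3), and removes $\lambda$ from (9) and (S$_\lambda$). The letter $C$ now denotes various constants independent of $q\in K$.

**Step 1: choice of transverse coordinates.** Along a solution of (4), put

$$\Delta(t):=\operatorname{dist}(\psi(t),G_{q(t)})=\inf_y\|\psi(t)-\nabla y(q(t))\|.$$

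As an infimum of continuous functions, $\Delta(t)$ is upper semicontinuous in the initial data. By (S$_\lambda$) and compactness, there is a $t_*\ge1$ such that every solution in $\mathcal N$ has $\Delta(-t)\le\frac12\|\psi(0)\|$ for some $t\in[1,t_*]$.

Replace $\psi(0)$ by its component orthogonal to $G_{q(0)}$. This is still a normal by (F2), and $\Delta(\cdot)$ is unchanged by (F1). Hence $\Delta(-t)\le\frac12\Delta(0)$ for some $t\in[1,t_*]$. In the same way, $\Delta(-t)\le C\Delta(0)$ for all $t\in[0,t_*]$. By iteration, there is a single $\tau>0$ such that $\Delta(-\tau)\le\frac14\|\psi(0)\|$ for all solutions in $\mathcal N$.

By compactness again, there are finitely many transverse coordinates $y_1,\dots,y_N$ such that every solution with a unit normal at $t=0$ satisfies

$$\|\psi(-\tau)-\nabla y_i(q(-\tau))\|<\tfrac12\quad\text{for some }i. \tag{14}$$

Let $Y(q)$ be the Jacobian matrix of $(y_1,\dots,y_N)$, and define the seminorms

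$$\rho_q(w):=\max\{|\psi^{\mathsf T}w|:\psi\in\mathcal N_q,\ \|\psi\|\le1\}.$$

Since $\mathcal N$ is closed, $\rho$ is upper semicontinuous in $(q,w)$. We omit the base point when it is clear.

Let $\dot w=Aw+Bv$ along a nominal motion. Then $\frac d{dt}\psi^{\mathsf T}w=\psi^{\mathsf T}Bv$ for solutions of (4). The vector in (14) is a normal by (F1) and (F2), so

$$\rho(w(t+\tau))\le\tfrac12\rho(w(t))+\|Yw(t)\|+C\int_t^{t+\tau}\|v\|\,d\sigma .$$

Take $L^2$ norms over finite intervals and absorb the first term on the right. This gives

$$\int_0^\infty\rho(w)^2dt\le C\Big(\|w(0)\|^2+\int_0^\infty(\|Yw\|^2+\|v\|^2)\,dt\Big). \tag{15}$$

**Step 2: a bounded gain.** Let $w_0^{\mathsf T}R_\theta(q)w_0$, with $R_\theta$ symmetric, be the minimum of $\int_0^\theta(\|Yw\|^2+\|v\|^2)\,dt$ along the motion from $q$, with $w(0)=w_0$. By finite-horizon linear-quadratic theory, $R_\theta$ is continuous in $q$ and nondecreasing in $\theta$. The optimal input is $v=-B^{\mathsf T}\psi$, where

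$$\dot\psi=-A^{\mathsf T}\psi-Y^{\mathsf T}Yw,\qquad\psi(\theta)=0,\qquad\psi(0)=R_\theta(q)w_0 .$$

By (F3), $\psi(t)\in G_{q(t)}\subset\mathcal N_{q(t)}$. Let $W$ be the matrix from Step 3 of A.3, which is available because (H$_\lambda$) holds. Then

$$\frac d{dt}\psi^{\mathsf T}W\psi\ge\varepsilon\|\psi\|^2-\|v\|^2-2\psi^{\mathsf T}WY^{\mathsf T}Yw\ge-C(\|Yw\|^2+\|v\|^2).$$

Integration gives $\psi^{\mathsf T}(0)W\psi(0)\le Cw_0^{\mathsf T}\psi(0)$. Hence $R_\theta(q)$ is bounded uniformly in $\theta$ and $q$.

The limit $R(q):=\lim_{\theta\to\infty}R_\theta(q)$ therefore exists, is bounded, and has range in $G_q$. Moreover, $q\mapsto w_0^{\mathsf T}R(q)w_0$ is lower semicontinuous. Apply bounded convergence to the integrated Riccati equation for $R_{\theta-t}(q(t))$. It shows that, along each motion, $R(q(t))$ is continuously differentiable and

$$\dot R+A^{\mathsf T}R+RA+Y^{\mathsf T}Y-RBB^{\mathsf T}R=0.$$

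Put $L:=-B^{\mathsf T}R$. For any input $v$, we then have

$$\frac d{dt}w^{\mathsf T}Rw=\|v-Lw\|^2-\|Yw\|^2-\|v\|^2. \tag{16}$$

So the input $v=Lw$ has infinite-horizon cost at most $w_0^{\mathsf T}R(q)w_0$. By (15), it gives $\int_0^\infty\rho(w)^2dt\le C\|w_0\|^2$.

**Step 3: uniform decay.** This step follows Datko's classical argument. For $\dot w=(A+BL)w$ along the motion from $q$, put

$$a(q,t):=\sup_{\|w_0\|\le1}\rho_{\phi_tq}(w(t)).$$

By duality, $a(q,t)$ is the supremum of $\|\psi(0)\|$ over the solutions of $\dot\psi=-(A+BL)^{\mathsf T}\psi$ for which $\psi(t)$ is a normal of length at most one. These solutions stay in $\mathcal N$ by (F3). Hence

$$a(q,t)\le a(q,\sigma)\,a(\phi_\sigma q,t-\sigma),\qquad0\le\sigma\le t. \tag{17}$$

Applying Step 2 to an orthonormal basis of initial values gives $\int_0^\infty a(q,t)^2dt\le C$. Also, $a$ is uniformly bounded for $t\le1$. Squaring (17) and integrating over $\sigma\in[t-1,t]$ shows that $a$ is uniformly bounded for all $t$. Integrating over $\sigma\in[0,t]$ instead now gives

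$$t\,a(q,t)^2\le C. \tag{18}$$

**Step 4: continuity of the gain.** Since $R(q)$ is symmetric and bounded, with range in $G_q\subset\mathcal N_q$, we have $w^{\mathsf T}R(q)w\le C\rho_q(w)^2$.

Fix $q$, $w_0$ and $\theta$, and let $v(\cdot)$ be the input produced by the gain $L$ along the motion from $q$. Apply the same input along the motion from a nearby $q'\in K$, and let $w'$ be the response from $w_0$. By (16),

$$w_0^{\mathsf T}R(q')w_0\le\int_0^\theta(\|Yw'\|^2+\|v\|^2)\,dt+C\rho_{\phi_\theta q'}(w'(\theta))^2 .$$

Upper semicontinuity of $\rho$ gives

$$\limsup_{q'\to q}w_0^{\mathsf T}R(q')w_0\le w_0^{\mathsf T}R(q)w_0+Ca(q,\theta)^2\|w_0\|^2 .$$

Let $\theta\to\infty$ and use (18). Together with the lower semicontinuity from Step 2, this shows that $R$ and $L$ are continuous on $K$.

**Step 5: realization of the gain.** By (18), we can fix $\theta$ with $a(\cdot,\theta)\le1/4$. For each $q\in K$, the columns of $L^{\mathsf T}(q)$ lie in $G_q$. Hence there is a $\mathcal C^r$ map $k_q$, vanishing on $K$, with $Dk_q(q)=L(q)$. By continuity, $Dk_q$ is as close to $L$ as we wish on a neighbourhood of $q$ in $K$.

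Take a finite cover by such neighbourhoods and a subordinate smooth partition of unity $\chi_i$, and put $k:=\sum_i\chi_ik_{q_i}$. On $K$, we have $k=0$ and $Dk=\sum_i\chi_iDk_{q_i}$. Thus $Dk$ can be made uniformly close to $L$.

If it is close enough, every solution of $\dot\psi=-(A+B\,Dk)^{\mathsf T}\psi$ with $\psi(\theta)$ a normal satisfies $\|\psi(0)\|\le\frac12\|\psi(\theta)\|$. This equation preserves $\mathcal N$, so its nonzero solutions in $\mathcal N$ are unbounded in forward time. Undoing the shift of $A$ and applying Corollary 2 to $f+gk$ shows that $k$ $\lambda$-stabilizes $K$. ∎

### A.6 Proof of Corollary 3

If $K$ is a finite disjoint union of compact $\mathcal C^r$ submanifolds without boundary, then $\mathcal N_q=G_q$ is the usual normal space. So (S$_\lambda$) holds trivially, and Theorem 3 applies.

Conversely, suppose that (S$_\lambda$) holds with $\lambda\ge\alpha$. Define $\Delta$ as in A.5, but for the unshifted system. By (F1), $\Delta(0)\le e^{\alpha t}\Delta(-t)$, and the right-hand side tends to zero for solutions in $\mathcal N$. Hence $\mathcal N_q=G_q$ for every $q\in K$.

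The remaining step is akin to the tangent-cone characterizations of manifolds in [3]. Fix $q$, and choose transverse coordinates whose gradients at $q$ form a basis of $G_q$. Near $q$, their common zero set $\Sigma$ is a $\mathcal C^r$ manifold containing $K$, and its tangent space at $q$ is $G_q^\perp$.

Suppose there were points $x_j\in\Sigma\setminus K$ with $x_j\to q$, and let $q_j\in K$ be nearest to $x_j$. Any limit of $(x_j-q_j)/\|x_j-q_j\|$ is a unit vector in $\mathcal N_q=G_q$. As a limit of secant directions of $\Sigma$, it also lies in $G_q^\perp$, which is impossible. So $K=\Sigma$ near $q$. By compactness, $K$ has finitely many components, each a compact $\mathcal C^r$ submanifold without boundary. ∎
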